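\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\uQ}{\underline{\mathfrak{Q}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of finite convergence for multicut decomposition with cut selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Guigues and Bandarra: with probability one, multicut decomposition with cut selection (CuSMuDA) finds an optimal policy of a multistage stochastic linear program after finitely many iterations. The approximate recourse functions can change only a bounded number of times, whatever is sampled. While the policy is not optimal, each iteration changes them with probability bounded away from zero. The argument needs extreme-point solutions only for the dual subproblems, allows any nonanticipative tie-breaking, and bounds the expected number of nonoptimal iterations. An example shows that the assumption on dual solutions cannot be removed.
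\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic programming; Stochastic Dual Dynamic Programming; Cut selection; Finite convergence.

\smallskip
\noindent\textbf{AMS subject classifications:} 90C15, 90C39.

\section{Introduction}

Large multistage stochastic linear programs are often solved by Stochastic Dual Dynamic Programming (SDDP) (Pereira and Pinto 1991) or by one of its variants, surveyed in (F\"ullner and Rebennack 2025). These methods approximate each recourse function from below by a maximum of affine functions, called cuts. When all cuts are kept, almost sure finite convergence is classical (Philpott and Guan 2008). To keep the subproblems small, one may instead use only cuts that are highest at some trial point. The Territory algorithm (Pfeiffer et al.\ 2012) and Level~1 (de Matos et al.\ 2015) use all such cuts. Limited Memory Level~1 uses the oldest one at each point; it was proposed and analyzed for deterministic problems in (Guigues 2017). Under these rules, an approximation can decrease from one iteration to the next.

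For the multicut method and a family of rules containing Level~1 and Limited Memory Level~1, almost sure finite convergence is Theorem~1 of (Guigues and Bandarra 2017). The later version (Bandarra and Guigues 2021) uses the same proof, and we know of no other. That proof has two parts. The first is a joint induction showing that there are finitely many cuts, that there are finitely many trial points, and that the selection at each trial point settles. It splits into cases according to whether the lists of highest cuts, and then the selectors, are bounded. The second part is another induction, over the scenario tree, which argues by contradiction from the fact that every scenario is sampled infinitely often.

The purpose of this paper is to replace that proof by two observations.
\begin{itemize}
\item[(i)] A cut can be deselected only when a cut never seen before appears. Hence at most $N$ iterations change the approximations, where $N$ depends only on the data.
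\item[(ii)] By a telescoping sum, a nonoptimal policy has a scenario whose sampling forces a change.
\end{itemize}
If every scenario has probability at least $p$, then on average at most $N/p$ iterations after the first have a nonoptimal policy. We need neither the finiteness of the set of trial points, nor the case analysis, nor the induction over the tree. As a result, the forward pass need not return extreme points, and it need not break ties in the same way each time.

Several ingredients come from earlier work. Counting cuts through dual extreme points is the idea of Lemma~1 in (Philpott and Guan 2008). Behind (i) is the remark in (Guigues 2017, Section~4.2) that a cut which improves no earlier trial point does not lower the approximation; Guigues and Bandarra also use the growth of the lists of highest cuts. Sorting iterations by whether they change the approximations is done, without cut selection, in (Zou et al.\ 2019). The telescoping sum is the gap identity of (Efroni et al.\ 2019), brought to SDDP in (Lecl\`ere 2026, Lemma~3.2) to bound the expected number of iterations with a large gap. Lecl\`ere's bounds require nondecreasing approximations, and so do not cover cut selection. Here (i) takes the place of monotonicity. All of these ingredients are proved below.

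Section~\ref{sec:problem} states the problem and Section~\ref{sec:algo} the algorithm. The proof is in Section~\ref{sec:conv}. Section~\ref{sec:example}, which the proof does not use, shows that the theorem fails for arbitrary dual solutions.

\section{Problem formulation and assumptions}\label{sec:problem}

We keep the setting of (Guigues and Bandarra 2017). The data of stage $t$ are $\xi_t=(A_t,B_t,b_t,c_t)$. Both $\xi_1$ and the initial state $x_0$ are deterministic. Put
\[
X_t(x,\xi_t)=\{y\in\R^n: A_ty+B_tx=b_t,\ y\ge0\}.
\]
With $\cQ_{T+1}\equiv0$ and $\inf\emptyset=+\infty$, the dynamic programming equations are, for $t=1,\dots,T$,
\begin{equation}\label{dp}
\fQ_t(x,\xi_t)=\inf_{y\in X_t(x,\xi_t)}\ \langle c_t,y\rangle+\cQ_{t+1}(y),
\qquad \cQ_t(x)=\E[\fQ_t(x,\xi_t)].
\end{equation}
The assumptions on the problem are these.
\begin{itemize}
\item[(H1)] $\xi_2,\dots,\xi_T$ are independent, and $\xi_t$ takes finitely many values $\xi_{tj}=(A_{tj},B_{tj},b_{tj},c_{tj})$, $j=1,\dots,M_t$, with probabilities $p_{tj}>0$.
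\item[(H2)] For every $t$, every value of $\xi_t$, and every $x_{t-1}$ reachable from $x_0$ by feasible decisions, $X_t(x_{t-1},\xi_t)$ is nonempty and bounded.
\end{itemize}
A \emph{scenario} is a value of $(\xi_1,\dots,\xi_T)$. Each has probability at least $p=\prod_{t=2}^T\min_jp_{tj}>0$.

A \emph{policy} $\pi$ chooses each $x_t\in X_t(x_{t-1},\xi_t)$ as a function of $\xi_1,\dots,\xi_t$. It is \emph{optimal} if, at every stage of every scenario, $x_t$ attains the infimum defining $\fQ_t(x_{t-1},\xi_t)$. By (H1), its expected cost $J(\pi)=\E\sum_t\langle c_t,x_t\rangle$ satisfies
\[
J(\pi)-\cQ_1(x_0)=\sum_{t=1}^T\E\big[\langle c_t,x_t\rangle+\cQ_{t+1}(x_t)-\fQ_t(x_{t-1},\xi_t)\big].
\]
Each bracket is nonnegative, so $\pi$ is nonoptimal exactly when $J(\pi)>\cQ_1(x_0)$.

\section{Algorithms}\label{sec:algo}

\subsection{Multicut decomposition}

Iteration $k\ge1$ computes a cut $\cC_{tj}^k$ and a nonempty set $S_{tj}^k\subseteq\{1,\dots,k\}$ of selected indices for each $t=2,\dots,T$ and each $j$. The resulting approximations are
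\[
\fQ_t^k(x,\xi_{tj})=\max_{i\in S_{tj}^k}\cC_{tj}^i(x),
\qquad
\cQ_t^k(x)=\sum_{j=1}^{M_t}p_{tj}\fQ_t^k(x,\xi_{tj}),
\]
with $\cQ_{T+1}^k\equiv0$. For $t=1,\dots,T$, they define the subproblems
\begin{equation}\label{sub}
\uQ_t^k(x,\xi_t)=\inf_{y\in X_t(x,\xi_t)}\ \langle c_t,y\rangle+\cQ_{t+1}^k(y).
\end{equation}
Initially $\fQ_t^0\equiv-\infty$, so the first forward pass may use any feasible trial points. The initialization plays no role in the proof.

\smallskip
\noindent\textbf{Forward pass.} Draw a scenario $\xi^k=(\xi_1^k,\dots,\xi_T^k)$, with cost vectors $c_t^k$, and set $x_0^k=x_0$. For $t=1,\dots,T$, let the trial point $x_t^k$ be a minimizer in the problem defining $\uQ_t^{k-1}(x_{t-1}^k,\xi_t^k)$.

\smallskip
\noindent\textbf{Backward pass.} For $t=T,\dots,2$ and each $j$, proceed as follows. Write $\cC_{t+1,\ell}^i(y)=\theta_{t+1,\ell}^i+\langle\beta_{t+1,\ell}^i,y\rangle$. The linear programming dual of \eqref{sub} with $\xi_t=\xi_{tj}$ maximizes
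\begin{equation}\label{cut}
\langle\lambda,b_{tj}-B_{tj}x\rangle+\sum_{\ell,i}\mu_{i\ell}\,\theta_{t+1,\ell}^i
\end{equation}
over the polyhedron of pairs $(\lambda,\mu)$ with
\begin{equation}\label{dual}
A_{tj}^\top\lambda-\sum_{\ell,i}\mu_{i\ell}\,\beta_{t+1,\ell}^i\le c_{tj},
\qquad \sum_i\mu_{i\ell}=p_{t+1,\ell}\ \text{ for all }\ell,
\qquad \mu\ge0.
\end{equation}
Here $1\le\ell\le M_{t+1}$ and $i\in S_{t+1,\ell}^k$; for $t=T$ there is no $\mu$. Take a dual optimal solution for $x=x_{t-1}^k$, and let $\cC_{tj}^k$ be the corresponding function \eqref{cut} of $x$. Then form $S_{tj}^k$ as in Subsection~\ref{sec:selection}.

\smallskip
The required solutions exist by (H2). Weak duality gives $\cC_{tj}^k\le\uQ_t^k(\cdot,\xi_{tj})$. Going backward from $t=T$, we get the usual lower bounds
\begin{equation}\label{valid}
\cQ_{t+1}^k\le\cQ_{t+1},\qquad \uQ_t^k\le\fQ_t\qquad(k\ge1,\ 1\le t\le T).
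\end{equation}

Ties may be broken in any way that does not look ahead. That is, $x_t^k$ is a function of $\xi^1,\dots,\xi^{k-1}$ and $\xi_1^k,\dots,\xi_t^k$, and the dual solutions of iteration $k$ are functions of $\xi^1,\dots,\xi^k$. Independent randomization is covered by conditioning on it. Once $\xi^1,\dots,\xi^{k-1}$ are given, the map $\xi^k\mapsto(x_1^k,\dots,x_T^k)$ is therefore a policy, which we call $\pi^k$.

\subsection{Multicut decomposition with cut selection}\label{sec:selection}

For $i\le k$, let $I_{tj}^{ik}$ be the list, in increasing order, of the indices of the highest cuts at $x_{t-1}^i$:
\[
I_{tj}^{ik}=\operatorname*{arg\,max}_{1\le\ell\le k}\ \cC_{tj}^\ell(x_{t-1}^i).
\]
Fixed nonempty sets $\cS_{tj}(m)\subseteq\{1,\dots,m\}$, called \emph{selectors}, say which positions to keep in a list of length $m$. CuSMuDA takes for $S_{tj}^k$ the set of all entries kept from $I_{tj}^{1k},\dots,I_{tj}^{kk}$. The selectors are nested:
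\begin{itemize}
\item[(H3)] $\cS_{tj}(m)\subseteq\cS_{tj}(m+1)$ for all $t,j,m$.
\end{itemize}
Level~1 is the case $\cS_{tj}(m)=\{1,\dots,m\}$, and Limited Memory Level~1 is the case $\cS_{tj}(m)=\{1\}$.

One of the highest cuts at $x_{t-1}^k$ is always selected. With strong duality, this gives
\begin{equation}\label{tight}
\cQ_t^k(x_{t-1}^k)\ \ge\ \sum_jp_{tj}\,\cC_{tj}^k(x_{t-1}^k)\ =\ \sum_jp_{tj}\,\uQ_t^k(x_{t-1}^k,\xi_{tj}),
\qquad t=2,\dots,T.
\end{equation}

\section{Convergence analysis}\label{sec:conv}

The last two assumptions concern the sampling and the solver.
\begin{itemize}
\item[(H4)] $\xi^1,\xi^2,\dots$ are independent copies of $(\xi_1,\dots,\xi_T)$.
\item[(H5)] The dual solutions used in the backward pass are extreme points of \eqref{dual}.
\end{itemize}
Guigues and Bandarra assume extreme-point solutions in both passes, so (H5) is part of their hypothesis. In the 2017 paper it is stated in Lemma~1, on which the proof of Theorem~1 relies. In the later version it is also written into the theorem.

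Call iteration $k$ \emph{effective} if $\fQ_t^k\ne\fQ_t^{k-1}$ for some $t$.

\begin{lemma}\label{lem:count}
Under {\rm(H1)--(H3)} and {\rm(H5)}, every run of CuSMuDA has at most $N$ effective iterations, where $N<\infty$ depends only on the problem data.
\end{lemma}

\begin{proof}
\textbf{a.} \emph{All cuts of stage $t$ lie in a finite set $\cK_t$ that depends only on the data.}
For $t=T$ this holds because \eqref{dual} is a fixed polyhedron for each $j$. Assume it for $t+1$. At an extreme point of \eqref{dual}, two weights $\mu_{i\ell},\mu_{i'\ell}$ attached to identical cuts cannot both be positive, since weight could then be moved between them in either direction. Delete the zero weights. The point stays extreme and gives the same cut, and for each $\ell$ the remaining weights are indexed by a subset of $\cK_{t+1}$. There are finitely many choices of $j$ and of these subsets, and each gives finitely many extreme points.

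\textbf{b.} \emph{Repeating a cut deselects nothing.}
Fix $t,j$, and suppose that $\cC_{tj}^k$ equals one of $\cC_{tj}^1,\dots,\cC_{tj}^{k-1}$. Then the largest cut value at each earlier trial point is unchanged. So for $i<k$, the list $I_{tj}^{ik}$ is $I_{tj}^{i,k-1}$, possibly with $k$ appended. The old entries keep their positions, and (H3) gives $S_{tj}^{k-1}\subseteq S_{tj}^k$.

Now start a new phase whenever $\cC_{tj}^k$ is not a repeat. There are at most $|\cK_t|$ phases. Within a phase, the selected cuts form a nondecreasing sequence of nonempty subsets of $\cK_t$, which takes at most $|\cK_t|$ values. Thus $\fQ_t^k(\cdot,\xi_{tj})$ changes at most $|\cK_t|^2$ times, and we can take $N=\sum_{t=2}^TM_t|\cK_t|^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Under {\rm(H1)--(H5)}, CuSMuDA converges finitely with probability one: there is almost surely a $k_0$ such that, for all $k\ge k_0$, we have $\fQ_t^k=\fQ_t^{k_0}$ for $t=2,\dots,T$ and the policy $\pi^k$ is optimal. Moreover,
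\begin{equation}\label{bound}
\E\,\big|\{k\ge2:\ \pi^k\text{ is not optimal}\}\big|\ \le\ N/p.
\end{equation}
\end{theorem}

\begin{proof}
Fix $k\ge2$ and condition on $\xi^1,\dots,\xi^{k-1}$, writing $\E_k$ for the conditional expectation. Consider the following function of the scenario $\xi^k$:
\[
R^k=\sum_{t=2}^T\Big[\sum_jp_{tj}\,\uQ_t^{k-1}(x_{t-1}^k,\xi_{tj})-\cQ_t^{k-1}(x_{t-1}^k)\Big].
\]
If iteration $k$ is not effective, the superscripts $k-1$ can be replaced by $k$, and \eqref{tight} gives $R^k\le0$.

The forward pass gives $\langle c_t^k,x_t^k\rangle=\uQ_t^{k-1}(x_{t-1}^k,\xi_t^k)-\cQ_{t+1}^{k-1}(x_t^k)$. Sum over $t=1,\dots,T$ and take expectations. Since $\xi_t^k$ is independent of $x_{t-1}^k$ by (H1) and (H4), we obtain
\[
J(\pi^k)=\uQ_1^{k-1}(x_0,\xi_1)+\E_k[R^k]\ \overset{\eqref{valid}}{\le}\ \cQ_1(x_0)+\E_k[R^k].
\]
So if $\pi^k$ is not optimal, then $R^k>0$ for some scenario. That scenario is drawn with conditional probability at least $p$, and drawing it makes iteration $k$ effective. By Lemma~\ref{lem:count},
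\[
p\sum_{k\ge2}\mathbb{P}(\pi^k\text{ is not optimal})\ \le\ \sum_{k\ge2}\mathbb{P}(\text{iteration $k$ is effective})\ \le\ N.
\]
This is \eqref{bound}. In particular, almost surely only finitely many $\pi^k$ are nonoptimal. Take $k_0$ beyond these iterations and beyond the last effective one.
\end{proof}

\begin{remark}
Suppose the forward pass returns the same minimizer whenever it meets the same objective function and feasible set. Then $\pi^k$ is one and the same optimal policy for all $k>k_0$. The earlier proof tacitly uses such a convention when it identifies the late trial points with the decisions of a single policy. Theorem~\ref{thm:main} does not need it.
\end{remark}

\begin{remark}
The proof also covers two variants considered by Guigues and Bandarra. For single-cut SDDP, the selectors act on the averaged cuts $\sum_jp_{tj}\cC_{tj}^k$. These again lie in a finite set, and \eqref{valid} and \eqref{tight} still hold. With a fixed number of scenarios per iteration, number the cuts and trial points consecutively, start a phase at each iteration that produces a new cut, and define $R^k$ from the first scenario.
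\end{remark}

\section{An example with nonextreme dual solutions}\label{sec:example}

We show that (H1)--(H4) alone do not imply the conclusion of Theorem~\ref{thm:main}. We use one standard fact (Shapiro et al.\ 2009, Proposition~2.2): where the value of a linear program with right-hand side $b-Bx$ is finite, its subgradients in $x$ are exactly the vectors $-B^\top\lambda$ with $\lambda$ dual optimal. Without (H5), the backward pass may therefore return any affine minorant of $\uQ_t^k$ that is exact at the trial point.

\subsection{Model}

Take $T=4$ and deterministic data. The variables $u,y,v\in\R^3$ and $w,r\in\R$ are nonnegative.
\[
\begin{array}{c|c|l|l}
\text{stage}&\text{variables}&\text{constraints}&\text{cost}\\ \hline
1&u&u_1+u_2+u_3\le1&u_1+u_2+u_3\\
2&y&y\le u&0\\
3&v,w&v=y,\ w\le1&v_1+v_2+v_3\\
4&r&r=w&0
\end{array}
\]
Adding slack variables and variables fixed at zero puts this in the form \eqref{dp}. Assumptions (H1), (H2) and (H4) hold, and the optimal value is $0$. We use Limited Memory Level~1, which satisfies (H3).

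\subsection{A run that does not converge}

Let $z=(\frac13,\frac13,\frac13)$ and $\alpha_k=1+1/k$, and let $e_1,e_2,e_3$ be the unit vectors. We check that the following is a possible run.
\[
\begin{array}{c|ccc|c|c|c}
k&u^k&y^k&w^k&\cC_4^k(w)&\cC_3^k(y)&\cC_2^k(u)\\ \hline
1&z&z&0&-3w&y_1+y_2+y_3-3&-3\\
2&0&0&1&0&-2y_1-2y_2+y_3&-2u_1-2u_2-3u_3\\
3&e_3&0&1&0&y_1-\alpha_3y_2+y_3&-\alpha_2u_1-\alpha_3u_2\\
4,6,\dots&e_1&0&1&0&-\alpha_ky_1+y_2+y_3&-\alpha_ku_1-\alpha_{k-1}u_2\\
5,7,\dots&e_2&0&1&0&y_1-\alpha_ky_2+y_3&-\alpha_{k-1}u_1-\alpha_ku_2
\end{array}
\]

\noindent\textbf{Selection.} Let $k\ge2$. Then $\cQ_4^k(w)=\max(-3w,0)$, which vanishes for $w\ge0$. Both $\cC_3^k(z)$ and $\cC_2^k(z)$ increase strictly with $k$, so the latest cut is the one selected at $z$. At $y=0$ the oldest highest cut is $\cC_3^2$. Hence $\cQ_3^k=\max(\cC_3^2,\cC_3^k)$. On the first-stage feasible set, $\cC_2^k$ is nondecreasing in $k$, so $\cQ_2^k=\cC_2^k$ there.

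\smallskip
\noindent\textbf{Forward passes.} The first row is feasible. For $k\ge2$, the point $u^k$ is the unique feasible minimizer of $u_1+u_2+u_3+\cC_2^{k-1}(u)$, and $w^k=1$ is optimal. The choice $y^2=0$ is forced. For $k\ge3$ and $u^k=e_i$, the feasible points of stage~2 are $se_i$ with $0\le s\le1$. There $\cQ_3^{k-1}(se_i)=s$, so $y^k=0$.

\smallskip
\noindent\textbf{Backward passes.} Each $\uQ_t^k$ with $t\ge2$ is $+\infty$ outside the nonnegative orthant. On the orthant, $\uQ_4^k=0$, while $\uQ_3^k$ equals $y_1+y_2+y_3-3$ for $k=1$ and $y_1+y_2+y_3$ afterwards. So the listed cuts of stages 4 and 3 are minorants, exact at the trial points. At stage~2, for $u\ge0$,
\[
\uQ_2^k(u)=\min_{0\le y\le u}\cQ_3^k(y)\ \ge\ \min_{0\le y\le u}\cC_3^k(y)\ \ge\ \cC_2^k(u).
\]
Equality holds at $u=u^k$: take $y=0$ if $k\le3$, and $y=u^k$ if $k\ge4$, using $\alpha_k<2$.

\smallskip
The run is therefore valid. Its policy costs $1$ at every iteration $k\ge3$, although the optimal value is $0$. From iteration $4$ on, each backward pass deselects the stage-3 cut that guided the forward pass just before it.

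\section{Conclusion}

Finite convergence of CuSMuDA follows from a count and a telescoping sum. Each assumption on the algorithm has a single role. Assumption (H5) makes the set of possible cuts finite, (H3) prevents repeated cuts from deselecting others, and (H4) gives every scenario probability at least $p$ at each iteration. The constant $N/p$ is very large, and we do not propose it as a practical complexity estimate.

\end{document}
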